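\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bS}{\mathbb S}
\newcommand{\bA}{\mathbb A}
\newcommand{\bK}{\mathbb K}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\begin{document}
\title{Risk-aware $Q$-learning that reproduces the model-based estimate:\\
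a sharp $N^{-2/3}$ approximation and exact convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite discounted Markov decision processes whose one-step risk is the
value of a convex-concave stochastic saddle-point problem. For this class, Huang
and Haskell gave a two-loop $Q$-learning algorithm with sample complexity
$\tilde O(\eps^{-2/k})$ for a learning rate $k\in(1/2,1)$. We give an
asynchronous model-free algorithm that stores polylogarithmically many numbers
per state-action pair. After $N$ transitions, its output is within
$\tilde O(N^{-2/3})$ of the optimal $Q$-value of the empirical model built from
the same transitions. Neither smoothness nor uniqueness of saddle points or
optimal actions is needed. The remainder is negligible on the statistical scale
$N^{-1/2}$. For the standard risk measures this yields the limit distribution of
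the error, a law of the iterated logarithm with its exact constant, and
asymptotic efficiency at almost every transition kernel. A memory lower bound
shows that the exponent $2/3$ in the high probability guarantee is optimal for
the class.

\medskip\noindent
\emph{Keywords:} Risk-aware Markov decision processes; Saddle-point risk
measures; $Q$-learning; Asymptotic efficiency; Memory lower bounds.
\end{abstract}

\section{Introduction}

A risk-aware Markov decision process (MDP) with unknown transitions can be
learned in two ways. A model-based method counts all transitions and solves the
empirical MDP. This gives the maximum likelihood estimate of the optimal
$Q$-value, at the price of a table with $|\bS|^2|\bA|$ entries. A model-free
method keeps a few numbers per state-action pair and discards each transition
after using it.

Huang and Haskell \cite{HH} introduced a model-free method, risk-aware
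$Q$-learning (RaQL), for all risk measures with a saddle-point representation.
Their main results are almost sure convergence and the sample complexity
$(\ln(1/\delta\eps)/\eps^2)^{1/k}+(\ln(1/\eps))^{1/(1-k)}$ for a learning rate
$k\in(1/2,1)$. In this paper we replace this bound by the exact asymptotic
behavior of the error of a new algorithm. We do so by determining how closely a
model-free method can follow the model-based estimate on the same data.

\subsection{Literature review}

\subsubsection{Risk measures}

The saddle-point class of \cite{HH} contains conditional value-at-risk (CVaR)
\cite{RU}, optimized certainty equivalents (OCE) \cite{BT}, absolute
semi-deviation, and finite Kusuoka representations. Limit theorems for empirical
risk values are obtained by the delta method in \cite{SDR,DPR}. They concern
estimators with access to the whole sample.

\subsubsection{Risk-aware MDPs}

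Dynamic programming for nested risk measures is due to Ruszczy\'nski \cite{Rus}.
Worst-case sample complexity bounds for the model-based method with a simulator
are given for CVaR in \cite{DKZ}, for OCE in \cite{MT}, and for entropic risk in
\cite{BMT}. For the related robust MDPs, asymptotic normality of the model-based
estimate is proved in \cite{YZZ}. Model-free robust methods with
$\tilde O(\eps^{-2})$ samples are known for Kullback--Leibler sets with a
simulator \cite{WSBZ} and for total variation sets along a trajectory \cite{JL}.
These are worst-case bounds up to logarithmic factors. The closest model-free
limit theorem we know is that of Wang and Zhang \cite{WZ}. It concerns a
first-order approximation of the Kullback--Leibler robust equation, and assumes
a simulator and unique greedy actions.

\subsubsection{Stochastic approximation and $Q$-learning}

In the risk-neutral case, and under regularity conditions, averaged $Q$-learning
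is asymptotically efficient \cite{LYLZJ} and variance-reduced $Q$-learning is
instance optimal up to logarithms \cite{KXWJ}. Frostig et al.\ \cite{FGKS}
compete with the empirical minimizer in one pass for smooth, strongly convex
problems. Efficient stochastic approximation for constrained or nonsmooth
problems is studied in \cite{DR,DDJ} under local regularity assumptions.

We borrow several tools. Recentering at a reference value function comes from
variance-reduced value iteration and $Q$-learning \cite{SWWY,Wai}. Our
volume-doubling step is the barycentric spanner construction of \cite{AK}. Our
inner loop is the online Newton step \cite{HAK}, and the use of second-order
regret bounds together with a Bernstein condition follows \cite{KGE}. The
leave-one-out argument is adapted from \cite{AKY}. The lower bound is a
fooling-set argument, similar in spirit to lower bounds for quantiles in randomly
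ordered streams \cite{GM}.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Pathwise approximation.} For every saddle-point risk measure, our
algorithm is within $\tilde O(N^{-2/3})$ of the model-based estimate (Theorems
\ref{thm:hp} and \ref{thm:as}). Exploration may be asynchronous and adaptive.
Error bounds for the model-based estimate, whether worst-case or specific to an
instance, therefore carry over with the same leading constant.
\item \textbf{Exact convergence rates.} We identify the limit distribution and
the constant in the law of the iterated logarithm, and we prove efficiency
(Theorem \ref{thm:exact}). For CVaR and semi-deviation the first two results hold
for every transition kernel, including those with tied actions or non-unique
quantiles.
\item \textbf{A matching lower bound.} For one saddle-point risk measure, a high
probability guarantee with an exponent larger than $2/3$ requires
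$\Omega(|\bS|^2)$ bits of memory, even with one action (Theorem \ref{thm:lb}).
\end{enumerate}
To our knowledge, none of these results was known for model-free risk-aware
learning. They rest on one observation: on a set of nearly optimal points, the
sampled saddle function is close in mean to a bi-affine function, and bi-affine
functions can be summed in small memory.

Section 2 fixes the model, and Section 3 makes this observation precise. The
algorithm and the theorems are in Section 4. The upper bounds are proved in
Section 5, and Section 6 discusses their limits. The remaining proofs are in the
Appendix.

\section{Preliminaries}

Table \ref{tab} collects the main symbols. For a signed measure $p$ and a
function $f$ on a finite set, we write $pf=\sum_xp(x)f(x)$.

\begin{table}[h]
\centering
\caption{Main notation}\label{tab}
\begin{tabular}{ll}
\hline
$N$, $n$, $L$ & Number of transitions, number of blocks, block length\\
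$\cQ(p)$ & Optimal $Q$-value under the kernel $p$\\
$Q^*$, $\hat Q_N$, $Q_N$ & True value, model-based estimate, output of the algorithm\\
$d$, $M$, $H$ & Dimension bound, bound for $G$, horizon $1/(1-\gamma)$\\
$\eps_j$, $t_j$, $m_j$ & Accuracy, starting block, and batch size of stage $j$\\
$W_j=Y_j\times Z_j$ & Search domain of stage $j$\\
$\ell_j$, $B_j$ & Bi-affine interpolant and its running summary\\
\hline
\end{tabular}
\end{table}

\subsection{Risk measures}

Let $\bS$ be a finite set. A convex risk measure is a map $\rho:\bR^\bS\to\bR$
that is monotone and convex, with $\rho(v+r)=\rho(v)+r$ for constants $r$. We
normalize $\rho(0)=0$. Such a map satisfies $\min v\le\rho(v)\le\max v$ and is
nonexpansive in the supremum norm. We consider a family $\rho_p$ indexed by the
distribution $p$ of the next state.

\subsection{Risk-aware MDPs}

The state and action spaces $\bS,\bA$ are finite, and from now on $k=(s,a)$
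denotes an element of $\bK=\bS\times\bA$. The costs $c(k)\in[0,C_{\max}]$ are
deterministic, and the discount factor is $\gamma\in(0,1)$. Put
$H=1/(1-\gamma)$, $V_{\max}=HC_{\max}$, $I=[0,V_{\max}]$, and $\cV=I^\bS$. For
$Q\in\bR^\bK$, let $v_Q(s)$ be the projection of $\min_aQ(s,a)$ onto $I$. For a
kernel $p=(p_k)_{k\in\bK}$, the Bellman equation
\begin{equation}\label{eq:bell}
Q(k)=c(k)+\gamma\rho_{p_k}(v_Q),\qquad k\in\bK,
\end{equation}
has a unique solution $\cQ(p)\in I^\bK$, by contraction. It is the optimal
$Q$-value for the nested risk criterion \cite{Rus,HH}. The true kernel is $P$,
and we write $Q^*=\cQ(P)$ and $v^*=v_{Q^*}$.

At each step a pair $k$ is selected by an arbitrary, possibly randomized, rule
based on the past. The learner sees $k$, $c(k)$, and a next state $x\sim P_k$.
This covers both simulators and single trajectories. After $N$ steps, let $N_k$
be the number of visits to $k$ and $\hat P_k$ the empirical law of the next
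states seen there. The \emph{model-based estimate} is $\hat Q_N=\cQ(\hat P)$.

\begin{defn}\label{def:cover}
Divide $N=nL$ steps into $n$ blocks of length $L$, and let $\kappa\ge1$. The
\emph{coverage event} $\cC$ is the event that, for some numbers $\nu_k\ge1$,
every block contains between $\nu_k$ and $\kappa\nu_k$ visits to each pair $k$.
\end{defn}

A simulator that cycles through $\bK$ satisfies $\cC$ with $L=|\bK|$ and
$\kappa=1$. For the asymptotic results we use the following condition.

\begin{assumption}\label{as:hit}
There is an integer $T_{\rm hit}$ such that, given any history, each pair is
selected within the next $T_{\rm hit}$ steps with probability at least $1/2$.
\end{assumption}

This holds if each pair has conditional probability at least $\varepsilon$ at
every step, as in \cite{HH}. It also holds for $\varepsilon$-greedy exploration
of a communicating MDP. With $\kappa=L$ and $\nu_k=1$ it gives
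\begin{equation}\label{eq:cover}
\mathbb P(\cC^c)\le n|\bK|\,2^{-\lfloor L/T_{\rm hit}\rfloor}.
\end{equation}

\section{Saddle-point risk measures}

Let $\cY\subset\bR^{d_1}$ and $\cZ\subset\bR^{d_2}$ be compact and convex. By
passing to affine hulls we assume that they have full dimension, where dimension
zero is allowed. Put $d=1+\max\{d_1,d_2\}$. Given
$G:I\times\cY\times\cZ\to\bR$, define for $v\in\cV$ and $w=(y,z)$
\[
g_{v,w}(x)=G(v(x),y,z),\qquad
\rho_p(v)=\min_{y\in\cY}\max_{z\in\cZ}\,p\,g_{v,w}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{as:G}
There is $M\ge1$ such that:

(i) $V_{\max}$, $|G|$, and the diameters of $\cY,\cZ$ are at most $M$, and $G$ is
$M$-Lipschitz in each argument.

(ii) $G$ is convex in $y$ and concave in $z$, and the learner can evaluate $G$ and
partial subgradients and supergradients of norm at most $M$.

(iii) For every distribution $p$, the map $\rho_p$ sends $\cV$ into $I$ and is
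nonexpansive in the supremum norm.
\end{assumption}

Parts (i) and (ii) are the conditions on $G$ in \cite{HH}. Part (iii) holds
whenever $G$ defines a normalized convex risk measure for every $p$.

\begin{example}\label{ex}
The examples of \cite{HH} are covered.
\begin{itemize}
\item \textbf{OCE:} $G=y+u(x-y)$ and $\cY=I$, where $u:\bR\to\bR$ is convex and
nondecreasing, $u(0)=0$, and $1\in\partial u(0)$. \textbf{CVaR} is the case
$u(t)=t_+/(1-\alpha)$.
\item \textbf{Absolute semi-deviation:} $G=x+\iota(x-y)_++\iota z(y-x)$, with
$\iota\in[0,1]$, $\cY=I$, and $\cZ=[0,1]$.
\item \textbf{Finite Kusuoka representations:}
$G=\sum_{i\le m}z_i\{y_i+(x-y_i)_+/(1-\alpha_i)\}$, with $\cY=I^m$ and $\cZ$ a
closed convex set of probability vectors.
\end{itemize}
\end{example}

We have $|\rho_p(v)-\rho_{p'}(v')|\le\max_w|(p-p')g_{v,w}|+\nrm{v-v'}$. Hence,
for kernels $p,p'$ and $v=v_{\cQ(p)}$,
\begin{equation}\label{eq:pert}
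\nrm{\cQ(p)-\cQ(p')}\le H\max_{k,w}|(p_k-p'_k)g_{v,w}|
\le HM\max_k\|p_k-p'_k\|_1 .
\end{equation}

\begin{defn}
A \emph{frame} in $\cY$ consists of a compact convex domain $Y\subset\cY$ and
affinely independent vertices $y_0,\dots,y_{d_1}\in Y$ whose barycentric
coordinates $a_0,\dots,a_{d_1}$ satisfy $|a_i|\le4$ on $Y$ for $i\ge1$. We write
$\Delta^Y$ for the simplex and $y^c$ for its centroid. A frame in $\cZ$ has the
corresponding objects $Z,z_l,b_l,\Delta^Z,z^c$. Given both frames, we call
$(a_1,\dots,a_{d_1},b_1,\dots,b_{d_2})$ the \emph{frame coordinates}, and define
\[
\ell^v_w(x)=\sum_{i,l}a_i(y)\,b_l(z)\,G(v(x),y_i,z_l).
\]
\end{defn}

The interpolant $\ell^v_w(x)$ is \emph{bi-affine}: it is affine in $y$ for fixed
$z$, and conversely. A bi-affine function is determined by its values at the at
most $d^2$ pairs of vertices. Put $\mu=1/(4d^2)$.

\begin{lem}\label{lem:interp}
Fix two frames, a distribution $p$, $v\in\cV$, and $r\in\bR$. Suppose that
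$F(w)=pg_{v,w}-r$ satisfies $|F|\le4\eps$ on $\Delta^Y\times\Delta^Z$. Define the
convex functions
\[
D^Y(y)=\frac{9\eps}\mu+F(y,z^c),\qquad D^Z(z)=\frac{9\eps}\mu-F(y^c,z),\qquad
D(w)=D^Y(y)+D^Z(z).
\]
Then:

(i) $F\ge-8\eps/\mu$ on $Y\times\Delta^Z$, and $F\le8\eps/\mu$ on
$\Delta^Y\times Z$. In particular, $D^Y,D^Z\ge\eps$.

(ii) $-D^Z(z)\le\mu F(w)\le D^Y(y)$ on $Y\times Z$.

(iii) $p|g_{v,w}-\ell^v_w|\le800d^5D(w)$ on $Y\times Z$.
\end{lem}

\begin{proof}
On $Y$ we have $\max_i|a_i|\le4d$ and $\sum_i|a_i|\le8d$. Thus each $y\in Y$ has
a partner $y'\in\Delta^Y$ with $y^c=\mu y+(1-\mu)y'$, and likewise in $Z$. For
any convex-concave $f$, it follows that
\begin{equation}\label{eq:ex1}
f(y^c,z)-(1-\mu)f(y',z)\le\mu f(y,z)\le f(y,z^c)-(1-\mu)f(y,z').
\end{equation}
Suppose that $f\ge-\omega$ on $Y\times\Delta^Z$ and $f\le\omega$ on
$\Delta^Y\times Z$, where $\omega\ge0$. Then \eqref{eq:ex1} gives
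\begin{equation}\label{eq:ex2}
-[\omega-f(y^c,z)]\le\mu f(y,z)\le[\omega+f(y,z^c)]\quad\text{on }Y\times Z,
\end{equation}
and both brackets are nonnegative. For $f=F$, \eqref{eq:ex1} gives (i), and then
\eqref{eq:ex2} gives (ii).

For (iii), fix $x$ and take $f(w)=g_{v,w}(x)-\ell^v_w(x)$. This function is
convex-concave and vanishes at all pairs of vertices. So $f(\cdot,z_l)\le0$ on
$\Delta^Y$ and $f(y_i,\cdot)\ge0$ on $\Delta^Z$. Let
\[
\omega(x)=\frac1\mu\Big(\sum_if(y_i,z^c)-\sum_lf(y^c,z_l)\Big).
\]
By \eqref{eq:ex1}, $f(y,z_l)\ge f(y^c,z_l)/\mu\ge-\omega(x)$ for $y\in Y$.
Concavity extends this bound to $Y\times\Delta^Z$. Symmetrically,
$f\le\omega(x)$ on $\Delta^Y\times Z$. Hence \eqref{eq:ex2} yields
\[
\mu|f(w)|\le2\omega(x)+f(y,z^c)-f(y^c,z).
\]
Now average over $x\sim p$. The mean of $f$ is $F$ minus the bi-affine
interpolant of $F$. Therefore $p\omega\le16d\eps/\mu$, and the mean of
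$f(y,z^c)-f(y^c,z)$ is at most $D(w)+64d\eps$. Since $\eps\le D(w)$, (iii)
follows.
\end{proof}

\section{Localized risk-aware $Q$-learning algorithm}

Like RaQL, the algorithm has an inner loop that solves saddle-point problems and
an outer loop that updates $Q$-values. It also keeps a bi-affine summary of all
past transitions from each pair. The summary serves as a control variate, so that
fresh samples from $P$ lead the inner loop to the solution of the
\emph{empirical} problem.

\subsection{Algorithm description}

The inputs are $n,L,\kappa$, and $\delta\in(0,1)$. Choose
\begin{equation}\label{eq:par}
\Theta\ge2+d+M+H+\kappa+\ln(N|\bK|/\delta),\qquad\Lambda=\Theta^{c_0},\qquad
\eta=\Lambda^{-1/2},
\end{equation}
where $c_0$ is a large absolute constant. Define
\[
\sigma_j=2^{-j},\qquad\eps_j=\Lambda\sigma_j,\qquad
u_j=4^{-j}\big(\lceil4^j/n\rceil+1\big),\qquad t_j=\lceil1/u_j\rceil\le n .
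\]
Let $j_0$ satisfy $8M^2\le\eps_{j_0}<16M^2$, and let $J$ be the largest integer
with $\sigma_J\ge n^{-2/3}$. If $J\le j_0$, the algorithm returns zero.

Otherwise, stage $j\in\{j_0,\dots,J-1\}$ occupies the blocks
$t_j+1,\dots,t_{j+1}$. It contains $R$ consecutive \emph{batches} of
$m_j=\lfloor(t_{j+1}-t_j)/R\rfloor$ blocks each, where
\[
R_0=\lceil3d\log_2(512d^3)\rceil,\qquad R=2\lceil2H\rceil+8dR_0+5 .
\]
All pairs work in parallel. The \emph{samples} of a pair in a batch are the first
$m_j$ next states seen from that pair in the batch. If there are fewer, which
cannot happen on $\cC$, the algorithm returns zero.

At the start of stage $j$ the algorithm holds a table $Q^j$, and we put
$v^j=v_{Q^j}$. For each pair it holds two frames, with domain
$W_j=Y_j\times Z_j$, and a bi-affine function $B_j$. We suppress the pair in this
notation, and write $\ell_{j,w}$ for the interpolant of $v^j$ in these frames.

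\begin{algorithm}[H]
\caption{Localized risk-aware $Q$-learning}
Initialize by \textbf{Step 0}.

\textbf{For} $j=j_0,\dots,J-1$:

\qquad compute $Q^{j+1}$ by \textbf{Step 1};

\qquad compute the new frames by \textbf{Step 2};

\qquad compute $B_{j+1}$ by \textbf{Step 3}.

\textbf{Return} $Q_N=Q^J$.
\end{algorithm}

\begin{algorithm}[H]
\caption{Inner loop $\mathrm{Solve}(v,h)$ for one pair in stage $j$}
The inputs are $v\in\cV$ and an affine function $h$. Work in frame coordinates,
and let
\[
\Gamma_x(w)=g_{v,w}(x)-\ell_{j,w}(x)+B_j(w)+h(w).
\]
Set $w^1=w^c=(y^c,z^c)$ and $A_0=\mathrm{Id}$. For the samples
$x_1,\dots,x_{m_j}$ of one batch, compute
\begin{gather*}
\psi_t=(\partial_y\Gamma_{x_t}(w^t),-\partial_z\Gamma_{x_t}(w^t)),\qquad
A_t=A_{t-1}+\psi_t\psi_t^\top,\\
w^{t+1}=\mathop{\rm argmin}_{w\in W_j}
\|w-w^t+\eta^{-1}A_t^{-1}\psi_t\|_{A_t},\qquad
\text{where }\|u\|_A^2=u^\top Au.
\end{gather*}
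Let $\bar w$ be the average of $w^1,\dots,w^{m_j}$. Return
$\hat w=(\hat y,\hat z)=(1-\sqrt\eta)\bar w+\sqrt\eta\,w^c$, together with the
average $\hat\rho$ of $\Gamma_x(\hat w)$ over the samples of the next batch.
\end{algorithm}

\textbf{Step 0.} Set $Q^{j_0}=0$ and $W_{j_0}=\cY\times\cZ$. Take simplices of
maximal volume in $\cY$ and $\cZ$, so that all barycentric coordinates are bounded
by one. Let $B_{j_0}(w)$ be the average of $\ell_{j_0,w}(x)$ over all transitions
from the pair in the first $t_{j_0}$ blocks.

\textbf{Step 1.} Start from $Q=Q^j$ and repeat the following $\lceil2H\rceil$
times. Run $\mathrm{Solve}(v_Q,0)$ for all pairs, and then set
$Q(k)=c(k)+\gamma\hat\rho_k$. The result is $Q^{j+1}$.

\textbf{Step 2.} Let $y_0'$ be the point $\hat y$ returned by
$\mathrm{Solve}(v^{j+1},0)$. From the old vertices form the \emph{seeds}
$y_0'+(\mu/16)(y_i-y_0')$, $0\le i\le d_1$. Choose $y_1',\dots,y'_{d_1}$ among
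the seeds to maximize the volume of the simplex they span with $y_0'$. Let $a_i'$
denote the barycentric coordinates of the current simplex, and repeat the
following round.
\begin{itemize}
\item If $|a_i'|\ge2$ at some seed for some $i\ge1$, replace $y_i'$ by that seed.
\item Otherwise, run $\mathrm{Solve}(v^{j+1},-\eps_{j+1}a)$ for each
$a=\pm a_i'$ with $i\ge1$. If some call returns $a(\hat y)\ge2$, take one such
call and replace its $y_i'$ by $y_0'+2(\hat y-y_0')/a(\hat y)$. If none does,
stop.
\end{itemize}
The new frame has these vertices and the domain
$Y_{j+1}=\{y\in Y_j:|a_i'(y)|\le4\text{ for }i\ge1\}$. Construct the frame in
$\cZ$ in the same way, with $h=+\eps_{j+1}b$ for $b=\pm b_l'$. All these calls
use the frames of stage $j$.

\textbf{Step 3.} Let $\tau_j$ be the number of visits to the pair in the first
$t_j$ blocks. Set
\begin{equation}\label{eq:B}
B_{j+1}(w)=\frac{\tau_jB_j(w)+\sum_{\rm stage}\ell_{j,w}(x)}{\tau_{j+1}}
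+\frac1{m_j}\sum_{\rm last}\big(\ell_{j+1,w}(x)-\ell_{j,w}(x)\big).
\end{equation}
The first sum runs over \emph{all} transitions from the pair during stage $j$,
and is accumulated as they arrive. The second runs over the samples of the last
batch.

\medskip
Three properties hold on every sample path.
\begin{enumerate}
\item The first simplex in Step 2 has volume at least
$(\mu/16)^{d_1}\mathrm{vol}(\Delta_j^Y)/(d_1+1)$, since some old barycentric
coordinate of $y_0'$ is at least $1/(d_1+1)$. Each replacement at least doubles
the volume, and $\mathrm{vol}(Y_j)\le8^{d_1}d_1!\,\mathrm{vol}(\Delta_j^Y)$. So
there are at most $d\log_2(512d^3)$ replacements, and $R$ batches suffice.
\item When Solve is called in a round, $|a|<2$ at all seeds and $a(y_0')=0$. Hence
$|a|\le8d\cdot32/\mu$ on $Y_j$. Every call therefore has $|h|\le512d^3\eps_j$ on
$W_j$.
\item Stage $j$ stores $O(d^2j)$ numbers per pair, most of which describe $W_j$.
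One inner iteration uses $O(d^2)$ evaluations of $G$, one subgradient, and one
projection in dimension $d_1+d_2$.
\end{enumerate}

\subsection{Main results}

\begin{thm}[High probability approximation]\label{thm:hp}
There is an absolute constant $c_0$ for which Algorithm 1 has the following
properties, for every kernel and every selection rule. It stores
$O(d^2|\bK|\ln(2n))$ numbers. Outside an event of probability $\delta$, on $\cC$,
\begin{equation}\label{eq:main}
\nrm{Q_N-\hat Q_N}\le\Lambda\Big(n^{-2/3}+\frac{\sqrt{|\bS|}}n\Big).
\end{equation}
Moreover, fix deterministic integers $\bar N_k\in[n,N]$. Outside an event of
probability $\delta$, whenever $\cC$ holds and
$|N_k-\bar N_k|\le n^{-1/3}\bar N_k$ for all $k$,
\begin{equation}\label{eq:main2}
\nrm{Q_N-\hat Q_N}\le\Lambda n^{-2/3}.
\end{equation}
\end{thm}

\begin{rem}
With a simulator, $n$ is the number of samples per pair, and \eqref{eq:main2}
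depends on $|\bS|$ and $|\bA|$ only through logarithms. Suppose that on some MDP
the model-based estimate has error at most $\eps$ with probability $1-\delta$.
Then $Q_N$ has error at most $(1+\alpha)\eps$ with probability $1-2\delta$, as
soon as $n\ge(\Lambda/(\alpha\eps))^{3/2}$. This requirement is of lower order
than $\eps^{-2}$. Note also that the rate constant $\beta_T$ of \cite{HH} is
positive only if $K_GK_S<1-\gamma$, where $K_G$ is the Lipschitz constant of $G$
and $K_S$ is a stability modulus of the saddle points. No such condition appears
here.
\end{rem}

The budget does not have to be known in advance.

\begin{thm}[Almost sure approximation]\label{thm:as}
Suppose Assumption \ref{as:hit} holds. There is a version of Algorithm 1, which
knows neither the budget nor $T_{\rm hit}$, that stores $O(d^2|\bK|\ln^3N)$
numbers at time $N$ and satisfies
\[
\nrm{Q_N-\hat Q_N}=O\big(N^{-2/3}\ln^cN\big)\quad\text{almost surely},
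\]
where $c$ is an absolute constant.
\end{thm}

For the exact rates, suppose that $N_k/N\to\pi_k$ almost surely, with constants
$\pi_k>0$. Let $\mathbb T$ be the space of arrays $\xi=(\xi_k)$ in which $\xi_k$
has total mass zero and vanishes outside the support of $P_k$. Equip it with the
Euclidean norm
\[
\|\xi\|^2=\sum_k\pi_k\sum_{x:P_k(x)>0}\frac{\xi_k(x)^2}{P_k(x)},
\]
and let $\zeta$ be its standard Gaussian vector. Define
\begin{equation}\label{eq:der}
\cQ'(\xi)=\lim_{t\downarrow0}\frac{\cQ(P+t\xi)-Q^*}t,\qquad\xi\in\mathbb T .
\end{equation}

\begin{thm}[Exact convergence rates]\label{thm:exact}
In the setting of Theorem \ref{thm:as}, suppose that $N_k/N\to\pi_k$ as above and
that the limits \eqref{eq:der} exist. Then:

(i) $\sqrt N(Q_N-Q^*)$ converges in distribution to $\cQ'(\zeta)$.

(ii) Almost surely,
\[
\limsup_{N\to\infty}\sqrt{\frac N{2\ln\ln N}}\;\nrm{Q_N-Q^*}
=\max_{\|\xi\|\le1}\nrm{\cQ'(\xi)} .
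\]

(iii) If $\cQ'$ is linear, then $Q_N$ is a regular, asymptotically efficient
estimator. That is, the limit law of any regular estimator, with unrestricted
memory, is that of $\cQ'(\zeta)$ plus an independent term.
\end{thm}

\begin{prop}\label{prop:der}
The limits \eqref{eq:der} exist in each of the following cases.

(a) For Lebesgue-almost every $P$ with given supports. Here $\cQ'$ is linear.

(b) For every $P$, if $G,\cY,\cZ$ are semialgebraic. This includes CVaR, absolute
semi-deviation, and Kusuoka representations with polyhedral $\cZ$.

(c) If each $\rho_{P_k}$ is the restriction of a convex risk measure, and each
function $w\mapsto P_kg_{v^*,w}$ has a unique saddle point $w_k^*$. Let $\rho_k'$
be the directional derivative of that risk measure at $v^*$, and let
$\bA^*(x)=\mathop{\rm argmin}_aQ^*(x,a)$. Then $\cQ'(\xi)$ is the unique solution
$U$ of
\begin{equation}\label{eq:lin}
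U(k)=\gamma\,\xi_kg_{v^*,w_k^*}
+\gamma\,\rho_k'\Big(x\mapsto\min_{a\in\bA^*(x)}U(x,a)\Big).
\end{equation}
\end{prop}

The last theorem shows that the exponent in Theorem \ref{thm:hp} is sharp.

\begin{thm}[Lower bound]\label{thm:lb}
Let $\gamma=1/2$ and $C_{\max}=1$. There are a convex saddle-point risk measure
with $d_1=d_2=1$ and a constant $n_0$ with the following property. Let $n\ge n_0$,
let $q$ be an integer with $2\le q\le n^{1/40}$, and let $|\bS|=3q+5$ and
$|\bA|=1$. Suppose each of $n$ blocks contains one transition from each state.
For every randomized algorithm that carries at most $q^2-2$ bits between blocks,
there is an MDP on which its output satisfies
\[
\mathbb P\Big(\nrm{Q_N-\hat Q_N}\ge2^{-15}q^{-4}n^{-2/3}\Big)>\frac1n .
\]
\end{thm}

Take $\delta=1/n$ and let $q$ be a small power of $n$. It follows that no
algorithm with polylogarithmically many bits per pair satisfies \eqref{eq:main2}
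with a larger exponent, even with an extra factor polynomial in $|\bS|$.
Algorithm 1 can be run within this memory (Remark \ref{rem:bits}).

The exponent has an informal explanation. When $r\le n/2$ blocks remain, the
model-based estimate will still move by about $\sqrt r/n$. A localized problem
can be solved to accuracy about $1/r$ from $r$ fresh samples. The two scales meet
at $r=n^{2/3}$.

\section{Proofs of main results}

\subsection{High probability approximation}\label{sec:hp}

We prove Theorem \ref{thm:hp} in five steps. If $J\le j_0$, then
$\Lambda n^{-2/3}>\eps_{j_0}/2\ge V_{\max}$ and there is nothing to prove. So
assume $J>j_0$.

The letter $C$ denotes a quantity bounded by $\Theta^c$. The absolute constant $c$
may change from line to line, but depends neither on $c_0$ nor on the stage. We
choose $c_0$ last, so that each of the finitely many expressions $C\sqrt\eta$
below is as small as required. Note that $J,R,\eps_j\le C$. Since
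$\Lambda n^{-2/3}\le\eps_J\le8M^2$, we also have $n^{-1/3}\le C\eta$.

The schedule satisfies $\sigma_j^2\le u_j-1/n<2\sigma_j^2$. For $j\le J$ this
gives $u_j\le3\sigma_j^{3/2}$, and hence
\begin{equation}\label{eq:s1}
t_j\le\sigma_j^{-2},\qquad\frac1{t_j}-\frac1n\le2\sigma_j^2,\qquad
\sigma_j^2t_j^2\ge\frac\Lambda{9\eps_j}.
\end{equation}
Also $u_j-u_{j+1}\ge\sigma_j^2/2$ and $u_j\le8u_{j+1}$, so
$1/u_{j+1}-1/u_j\ge\sigma_j^2t_{j+1}^2/64$. By \eqref{eq:s1} this is large enough
to absorb the rounding, and for $j<J$ we obtain
\begin{equation}\label{eq:s2}
m_j\ge\sigma_j^2t_{j+1}^2/C,\qquad m_j\eps_j\ge\Lambda/C\ge1 .
\end{equation}

We realize the data through independent i.i.d.\ sequences
$X_{k,1},X_{k,2},\dots$ with law $P_k$, where the $i$th visit to $k$ reads
$X_{k,i}$. Given the history at any fixed time, the unread entries are again
i.i.d. Let $\hat P_k^{(m)}$ be the empirical law of the first $m$ entries.

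We use one concentration bound repeatedly. Let $(f_\theta)$ be a fixed family of
functions bounded by $C$. Suppose it is $C$-Lipschitz in a parameter that ranges
over a set of diameter $C$ and dimension at most $2d$. For i.i.d.\ $x_i\sim P_k$,
Bernstein's inequality on an $N^{-2}$-net gives
\begin{equation}\label{eq:bern}
\Big|\sum_{i\le m}\big(f_\theta(x_i)-P_kf_\theta\big)\Big|
\le C\sqrt{mP_kf_\theta^2}+C\qquad\text{for all }m\le N\text{ and all }\theta,
\end{equation}
except with probability $\delta'=\delta/(CN^2|\bK|^2)$.

When a family is built by the algorithm, we apply \eqref{eq:bern} to the unread
entries, conditionally on the history at the start of the relevant stage or
batch, and in frame coordinates. Its hypotheses hold on every sample path. Indeed,
the domains are nested, so \eqref{eq:B} shows that $\ell_i$ and $B_i$ are bounded
by $C$ on $W_j$ for $i\le j$. A bi-affine function bounded by $C$ at the pairs of
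vertices is $C$-Lipschitz in frame coordinates, and so is $g_{v,w}(x)$.

The proof uses at most $CN^2|\bK|^2$ exceptional events, each of probability at
most $\delta'$. We work on $\cC$ and outside their union. In particular,
$n\le N_k\le N$.

\bigskip\noindent
\textbf{Step 1: A smoothed empirical model.}
The empirical kernel can be far from $P$ in total variation when $|\bS|$ is
large. We therefore compare the algorithm with an intermediate kernel, which is
used only in the analysis. Divide $I$ into $\lceil n^{1/3}\rceil$ equal
intervals, and partition $\bS$ into cells according to the interval containing
$v^*(x)$. For $x$ in a cell $A$, set
\[
\tilde P_k(x)=\hat P_k(A)\,P_k(x\mid A),
\]
with the value zero if $P_k(A)=0$. Put $\tilde Q=\cQ(\tilde P)$,
$\tilde v=v_{\tilde Q}$, and $g_w^*=g_{v^*,w}$.

\begin{lem}\label{lem:ref}
The following hold for all $k$, $w$, and $j_0\le j\le J$.

(i) $\|\tilde P_k-P_k\|_1\le Cn^{-1/3}$, and
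$P_kf\le2\tilde P_kf+Cn^{-2/3}\nrm f$ for every $f\ge0$.

(ii) $|(\hat P_k^{(\tau_j)}-\tilde P_k)g_w^*|\le C\sigma_j$, and
$\nrm{\tilde Q-Q^*}\le Cn^{-1/2}$.

(iii) $\nrm{\tilde Q-\hat Q_N}\le C(n^{-5/6}+\sqrt{|\bS|}/n)$. Under the
condition on $\bar N_k$ in Theorem \ref{thm:hp}, also
$\nrm{\tilde Q-\hat Q_N}\le Cn^{-2/3}$.
\end{lem}

\begin{proof}
(i) By \eqref{eq:bern}, $|\hat P_k(A)-P_k(A)|\le C\sqrt{P_k(A)/n}+C/n$ for each
cell. This implies $P_k(A)\le2\hat P_k(A)+C/n$. Sum these bounds over the cells,
using Cauchy--Schwarz for the first.

(ii) Let $\Pi$ be conditional expectation under $P_k$ given the cell. Then
$(\hat P_k-\tilde P_k)g_w^*=\hat P_k(g_w^*-\Pi g_w^*)$. The function in
parentheses has mean zero and is bounded by $Cn^{-1/3}$. So \eqref{eq:bern} gives
\begin{equation}\label{eq:r1}
|(\hat P_k-\tilde P_k)g_w^*|\le Cn^{-5/6}.
\end{equation}
For $m<m'\le N$, the quantity $(\hat P_k^{(m)}-\hat P_k^{(m')})g_w^*$ is a
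centered weighted sum whose squared weights add to $1/m-1/m'$. Hoeffding's
inequality on a net gives
\begin{equation}\label{eq:r2}
|(\hat P_k^{(m)}-\hat P_k^{(m')})g_w^*|\le C\sqrt{1/m-1/m'} .
\end{equation}
On $\cC$ we have $1/\tau_j-1/N_k\le\kappa(1/t_j-1/n)\le2\kappa\sigma_j^2$. With
\eqref{eq:r1} and \eqref{eq:r2}, this proves the first claim. Next,
$|(\hat P_k^{(m)}-P_k)g_w^*|\le Cn^{-1/2}$ for $n\le m\le N$. By \eqref{eq:pert}
and \eqref{eq:r1}, both $\hat Q_N$ and $\tilde Q$ are within $Cn^{-1/2}$ of $Q^*$.

(iii) Applying \eqref{eq:bern} to single states gives
$\|\hat P_k-P_k\|_1\le C\sqrt{|\bS|/n}$. Let $\hat v=v_{\hat Q_N}$. Then
\[
|(\hat P_k-\tilde P_k)g_{\hat v,w}|
\le Cn^{-5/6}+M\|\hat P_k-\tilde P_k\|_1\nrm{\hat v-v^*},
\]
and \eqref{eq:pert} proves the first bound.

For the second, let $\bar P_k=\hat P_k^{(\bar N_k)}$, $\bar Q=\cQ(\bar P)$, and
$\bar v=v_{\bar Q}$. As in (ii), $\nrm{\bar v-v^*}\le Cn^{-1/2}$. Fix $k$. For
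$\alpha\in I$, let $Q^{k,\alpha}$ solve the Bellman equation for $\bar P$ with its
$k$th equation replaced by $Q(k)=\alpha$. This table is independent of the
sequence $(X_{k,i})_i$. It is $1$-Lipschitz in $\alpha$, and it equals $\bar Q$ at
$\alpha=\bar Q(k)$. Condition on the other sequences and apply \eqref{eq:bern} to
$g_{v_{Q^{k,\alpha}},w}-g_w^*$, with parameter $(\alpha,w)$. At
$\alpha=\bar Q(k)$ this gives
\[
|(\hat P_k^{(m)}-P_k)(g_{\bar v,w}-g_w^*)|\le C/n,\qquad n\le m\le N .
\]
By (i), $|(\tilde P_k-P_k)(g_{\bar v,w}-g_w^*)|\le Cn^{-5/6}$. The condition on
$\bar N_k$ gives $|1/N_k-1/\bar N_k|\le n^{-4/3}$. Together with \eqref{eq:r1} and
\eqref{eq:r2}, these bounds show that $|(\hat P_k-\bar P_k)g_{\bar v,w}|$ and
$|(\tilde P_k-\bar P_k)g_{\bar v,w}|$ are at most $Cn^{-2/3}$. Apply
\eqref{eq:pert} twice with $p=\bar P$.
\end{proof}

\noindent
\textbf{Step 2: The induction hypothesis and its consequences.}
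Fix a pair and drop its index. Let $\tilde\rho=\rho_{\tilde P}(\tilde v)$ and
$F(w)=\tilde Pg_{\tilde v,w}-\tilde\rho$. Let $(y^\star,z^\star)$ be a saddle
point of $F$ on $\cY\times\cZ$. The saddle value is zero. With
$W_{j_0-1}=\cY\times\cZ$, define
\[
e_j^Y(y)=\max_{z\in Z_j}F(y,z),\qquad e_j^Z(z)=-\min_{y\in Y_j}F(y,z).
\]
These functions are convex, and nonincreasing in $j$. We shall prove by induction
that
\begin{gather}
\nrm{Q^j-\tilde Q}\le\eps_j/(8M),\label{eq:I1}\\
\Delta_j^Y\subset\{e_{j-1}^Y\le4\eps_j\},\qquad
Y_{j-1}\cap\{e_{j-1}^Y\le\eps_j\}\subset Y_j,\label{eq:I2}
\end{gather}
where \eqref{eq:I2} is asserted for every pair, and also with $Z$ in place of $Y$.
These statements hold at $j_0$, because $\eps_{j_0}\ge8M^2$. From now on, assume
that they hold up to some $j<J$.

By \eqref{eq:I2}, for each $i\le j$ we have $|F|\le4\eps_i$ on
$\Delta_i^Y\times\Delta_i^Z$. So Lemma \ref{lem:interp} applies with
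$p=\tilde P$ and $v=\tilde v$. Call the resulting functions $D_i^Y,D_i^Z,D_i$.
Iterating the second inclusion in \eqref{eq:I2} gives
\begin{equation}\label{eq:keep}
\Big\{y:\max_{z\in\cZ}F(y,z)\le\eps_j\Big\}\times
\Big\{z:\min_{y\in\cY}F(y,z)\ge-\eps_j\Big\}\subset W_j .
\end{equation}
In particular, $(y^\star,z^\star)\in W_j$.

\begin{lem}\label{lem:var}
Let $j_0\le i\le j$.

(i) If $v=v^*$ or $\nrm{v-\tilde v}\le\eps_i$, then
$P(g_{v,w}-\ell_{i,w})^2\le CD_i(w)$ on $W_i$.

(ii) $D_i(w)\le C2^{j-i}D_j(w)$ on $W_j$.
\end{lem}

\begin{proof}
(i) Let $f=g_{\tilde v,w}-\ell_w^{\tilde v}$ in the frames of stage $i$. Then
$\nrm f\le C$, so $\tilde Pf^2\le CD_i(w)$ by Lemma \ref{lem:interp}(iii). Since
$n^{-2/3}\le\eps_i\le D_i(w)$, Lemma \ref{lem:ref}(i) gives $Pf^2\le CD_i(w)$. By
\eqref{eq:I1} and Lemma \ref{lem:ref}(ii), the function $g_{v,w}-\ell_{i,w}$
differs from $f$ by at most $C(\eps_i+n^{-1/2})$. The square of this is at most
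$C\eps_i$.

(ii) Put $\lambda=\eps_j/(4\eps_i)$ and
$z'=(1-\lambda)z^\star+\lambda z_i^c\in Z_i$. By convexity,
$e_{i-1}^Z(z')\le\eps_j$. Applying \eqref{eq:I2} at the stages $i+1,\dots,j$ shows
that $z'\in Z_j$. For $y\in Y_j$, concavity, the inequality $F(y,z^\star)\ge0$,
and Lemma \ref{lem:interp}(ii) give
\[
\lambda F(y,z_i^c)\le F(y,z')\le D_j^Y(y)/\mu .
\]
Since also $\eps_i\le2^{j-i}D_j^Y(y)$, this bounds $D_i^Y$. The bound for $D_i^Z$
is symmetric.
\end{proof}

\noindent
\textbf{Step 3: Accuracy of the summary.}

\begin{lem}\label{lem:sum}
If $\nrm{v-\tilde v}\le\eps_j$, then for all $w\in W_j$,
\[
\big|P(g_{v,w}-\ell_{j,w})+B_j(w)-\tilde Pg_{v,w}\big|\le C\eta D_j(w).
\]
\end{lem}

\begin{proof}
Let $E_i(w)=B_i(w)-P\ell_{i,w}-(\hat P^{(\tau_i)}-P)g_w^*$, and write
$[f](x)=f(x)-Pf$. By \eqref{eq:B},
\[
\tau_{i+1}E_{i+1}(w)=\tau_iE_i(w)+\sum_{\rm stage}[\ell_{i,w}-g_w^*](x)
+\frac{\tau_{i+1}}{m_i}\sum_{\rm last}[\ell_{i+1,w}-\ell_{i,w}](x).
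\]
By \eqref{eq:bern}, Lemma \ref{lem:var}(i), and $m_i\eps_i\ge1$, the two new terms
are bounded in absolute value by
\[
C\sqrt{\tau_{i+1}D_i(w)}\qquad\text{and}\qquad
C\tau_{i+1}\sqrt{(D_i(w)+D_{i+1}(w))/m_i}.
\]
In the same way, $\tau_{j_0}|E_{j_0}(w)|\le C\sqrt{\tau_{j_0}D_{j_0}(w)}$. On
$\cC$ we have $\nu t_i\le\tau_i\le\kappa\nu t_i$ with $\nu\ge1$. By
\eqref{eq:s1}, \eqref{eq:s2}, and Lemma \ref{lem:var}(ii), each term with index
$i$ is therefore at most
\[
C\nu\sigma_i^{-1}\sqrt{2^{j-i}D_j(w)}=C\nu2^{(i+j)/2}\sqrt{D_j(w)} .
\]
Sum this geometric series and divide by $\tau_j$. Using \eqref{eq:s1} again,
\[
|E_j(w)|\le\frac{C\sqrt{D_j(w)}}{\sigma_jt_j}\le C\eta\sqrt{\eps_jD_j(w)}
\le C\eta D_j(w).
\]
The expression in the lemma equals
\[
E_j(w)+(\hat P^{(\tau_j)}-\tilde P)g_w^*+(P-\tilde P)(g_{v,w}-g_w^*).
\]
By Lemma \ref{lem:ref}, the last two terms are at most
$C\sigma_j+Cn^{-1/3}(\eps_j+n^{-1/2})\le C\eta\eps_j$ in absolute value.
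\end{proof}

\noindent
\textbf{Step 4: Accuracy of the inner loop.}

\begin{lem}\label{lem:solve}
Consider a call of $\mathrm{Solve}(v,h)$ in stage $j$ with
$\nrm{v-\tilde v}\le\eps_j$, and let $\Phi(w)=\tilde Pg_{v,w}+h(w)$. Then
\[
\max_{z\in Z_j}\Phi(\hat y,z)-\min_{y\in Y_j}\Phi(y,\hat z)\le\frac{\eps_j}{64MH},
\qquad|\hat\rho-\Phi(\hat w)|\le\frac{\eps_j}{64MH}.
\]
\end{lem}

\begin{proof}
Drop the index $j$. We have $|\Phi-\tilde\rho-F|\le C\eps$ on $W$. Lemma
\ref{lem:sum}, applied with $v^j$ at a pair of vertices, gives
$|B-\tilde\rho|\le C\eps$ there. Since $B$ is bi-affine, this bound extends to
$W$. Lemmas \ref{lem:var}(i) and \ref{lem:sum} now give, for $w\in W$,
\begin{equation}\label{eq:mom}
|P\Gamma(w)-\Phi(w)|\le C\eta D(w),\qquad P(\Gamma(w)-\tilde\rho)^2\le CD(w).
\end{equation}

Fix $u=(y,z)\in W$, write $w^t=(y^t,z^t)$, and put
\[
r_t=\psi_t^\top(w^t-u),\qquad q_t=\Gamma_{x_t}(y^t,z)-\Gamma_{x_t}(y,z^t).
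\]
The function $\Gamma_x$ is convex-concave, so $\beta_t=r_t-q_t\ge0$. Also
$|q_t|,\beta_t\le C$ on every sample path. The projection step gives
\[
\|w^{t+1}-u\|_{A_t}^2\le\|w^t-u\|_{A_{t-1}}^2+r_t^2-2\eta^{-1}r_t
+\eta^{-2}\psi_t^\top A_t^{-1}\psi_t .
\]
Since $\sum_t\psi_t^\top A_t^{-1}\psi_t\le\ln\det A_m\le C$, summing gives
$\sum_tr_t\le\frac\eta2\sum_tr_t^2+C/\eta$. Now $r_t^2\le2q_t^2+2\beta_t^2$ and
$\eta\beta_t^2\le\beta_t$. Hence
\begin{equation}\label{eq:ons}
\sum_t\chi_t\le C/\eta,\qquad\text{where }\chi_t=q_t-\eta q_t^2 .
\end{equation}

Let $\bE_t$ denote expectation over $x_t$, given the history before the batch and
$x_1,\dots,x_{t-1}$. Because $e^{-a}\le1-a+a^2$ for $|a|\le1$, the partial
products of $\exp(\eta\bE_t\chi_t-\eta\chi_t-\eta^2\bE_t\chi_t^2)$ form a
supermartingale. Apply Markov's inequality for each $u$ in an $N^{-2}$-net of $W$,
and extend by Lipschitz continuity. Except with probability $\delta'$, for all
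$u\in W$,
\[
\sum_t\bE_t\chi_t\le\sum_t\chi_t+\eta\sum_t\bE_t\chi_t^2+C/\eta .
\]
This event is defined without reference to $\tilde P$, so it does not matter that
$F$ and $D$ depend on future data. Since $|\chi_t|\le2|q_t|$, \eqref{eq:ons} gives
\[
\sum_t\bE_tq_t\le5\eta\sum_t\bE_tq_t^2+C/\eta .
\]
Insert \eqref{eq:mom}, and use $D(y^t,z)+D(y,z^t)=D(w^t)+D(u)$. By \eqref{eq:s2},
$1/(\eta m)\le C\eta\eps\le C\eta D(u)$. With $\bar D=m^{-1}\sum_tD(w^t)$, we
obtain
\begin{equation}\label{eq:gap}
\frac1m\sum_t\big(\Phi(y^t,z)-\Phi(y,z^t)\big)\le C\eta\big(\bar D+D(u)\big).
\end{equation}

At $u=w^c$ the left side is at least $\bar D-C\eps$, and $D(w^c)=18\eps/\mu$.
Therefore $\bar D\le C\eps$. For general $u$, Jensen's inequality and
\eqref{eq:gap} then give
\[
\Phi(\bar y,z)-\Phi(y,\bar z)\le C\eta D(u).
\]
By the definition of $D$, the centroid satisfies
$\Phi(y^c,z)-\Phi(y,z^c)\le C\eps-D(u)$. Mixing the two points yields
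\[
\Phi(\hat y,z)-\Phi(y,\hat z)\le C\eta D(u)+\sqrt\eta\,\big(C\eps-D(u)\big)
\le C\sqrt\eta\,\eps .
\]
Finally, $D(\hat w)\le C\eps$ by convexity. So \eqref{eq:mom} and
\eqref{eq:bern}, applied to the second batch, give
$|\hat\rho-\Phi(\hat w)|\le C(\eta\eps+\sqrt{\eps/m}+1/m)\le C\eta\eps$. Both
claims follow when $c_0$ is large.
\end{proof}

\noindent
\textbf{Step 5: Closing the induction.}
Consider one update in Step 1 of the algorithm, with
$\nrm{Q-\tilde Q}\le\eps_j/(8M)$ and $v=v_Q$. The functions $\tilde Pg_{v,w}$ and
$\tilde Pg_{\tilde v,w}$ differ by at most $\eps_j/8$. By \eqref{eq:keep}, every
saddle point of the former lies in $W_j$. Its saddle value on $W_j$ is therefore
$\rho_{\tilde P}(v)$. By Lemma \ref{lem:solve}, the updated table $Q^+$ satisfies
\[
\nrm{Q^+-\tilde Q}\le\gamma\nrm{Q-\tilde Q}+\frac{\eps_j}{32MH}.
\]
So the error never exceeds $\eps_j/(8M)$. After $\lceil2H\rceil$ updates it is at
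most $(e^{-2}+1/4)\eps_j/(8M)$. This proves \eqref{eq:I1} for $j+1$.

For Step 2 of the algorithm, write $\eps'=\eps_{j+1}$ and $e=e_j^Y$. Since
$(y^\star,z^\star)\in W_j$, we have $\min_{Y_j}e=0$. Replacing $v^{j+1}$ by
$\tilde v$ changes $\Phi$ by at most $\eps'/8$. By Lemma \ref{lem:solve}, each
call made for the frame in $\cY$ satisfies
\begin{equation}\label{eq:orc}
e(\hat y)+h(\hat y)\le\min_{Y_j}(e+h)+\eps'/2 .
\end{equation}
In particular, $e(y_0')\le\eps'/2$. By Lemma \ref{lem:interp}(i),
$e\le16\eps'/\mu$ at the old vertices, so $e\le3\eps'/2$ at the seeds.

For a call with $h=-\eps'a$, comparing with $y_0'$ in \eqref{eq:orc} gives
$e(\hat y)\le\eps'(a(\hat y)+1)$. If $a(\hat y)\ge2$, convexity shows that
$e\le3\eps'$ at the new vertex. Hence $e\le3\eps'$ on $\Delta_{j+1}^Y$.

When the loop stops, $a(\hat y)<2$ in the call for each $a=\pm a_i'$. For
$y\in Y_j$ with $e(y)\le\eps'$, \eqref{eq:orc} then gives
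$\eps'a(y)\le e(y)+5\eps'/2\le7\eps'/2$. Thus $y\in Y_{j+1}$. The argument for
$\cZ$ is symmetric, so \eqref{eq:I2} holds for $j+1$.

By induction, $\nrm{Q_N-\tilde Q}\le\eps_J/8\le\Lambda n^{-2/3}/4$. Lemma
\ref{lem:ref}(iii) completes the proof of Theorem \ref{thm:hp}. \qed

\begin{rem}[Finite precision]\label{rem:bits}
The memory bound does not rely on exact real numbers. Store each frame in the
coordinates of the previous one, and store $B_j$ by its values at the pairs of
vertices. Round points of $Y_j$ and $Z_j$ to $N^{-10}$-nets of these sets in frame
coordinates. Round subgradients and running sums to multiples of $N^{-10}$. A
rounding error in $B_i$ is a bi-affine function that is uniformly small on $W_i$,
and hence on all later domains. The estimates above therefore change by at most
$CN^{-8}$, which is absorbed because $\eta\eps_j\ge1/N$. The constants $3$ and
$7/2$ in Step 5 stay below $4$. Each replacement still multiplies the volume by at
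least $\sqrt2$, for which $R_0$ leaves room. Thus $O(d^2\ln^2N)$ bits per pair
suffice.
\end{rem}

\subsection{Almost sure approximation}

We prove Theorem \ref{thm:as} by running Algorithm 1 for all budgets at once.

\medskip\noindent
\textbf{Step 1: The runs and their errors.}
Class $i$ consists of the times $2^i\le N<2^{i+1}$. Its runs ignore the first
$\lfloor2^{i/3}\rfloor$ transitions. They use $L=\kappa=i^2$ and $\delta=4^{-i}$,
and they share the smallest $\Theta$ allowed by \eqref{eq:par} with $2^{i+1}$ in
place of $N$. At time $N$ we report the output of the run with
$n=\lfloor(N-\lfloor2^{i/3}\rfloor)/L\rfloor$ blocks. At the finitely many times
when this does not define a positive integer, we report zero.

By Theorem \ref{thm:hp} and \eqref{eq:cover}, the probability that coverage or
\eqref{eq:main} fails for some run of class $i$ is at most
$2^{-i}+2^{i+1}|\bK|2^{-\lfloor i^2/T_{\rm hit}\rfloor}$. This is summable. On the
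coverage event, the ignored transitions change each empirical row by at most
$2(2^{i/3}+i^2)/n$ in $\ell_1$ norm. The error bound now follows from
\eqref{eq:pert} and the Borel--Cantelli lemma.

\medskip\noindent
\textbf{Step 2: Sharing memory.}
Since $\lceil4^j/n\rceil=\lceil\lceil4^{j+1}/n\rceil/4\rceil$, the number
$u_{j+1}$ determines $u_j,u_{j-1},\dots$. Within a class, the computation up to
the end of stage $j$ therefore depends on $n$ only through $u_{j+1}$. Runs with
the same value share one copy, and a copy is duplicated when their schedules
separate. Step 0 needs only one running average per pair.

If block $t$ belongs to stage $j$ of a run, then
\[
u_{j+1}<\frac1{t-1}\le u_j\le u_{j+1}+8\cdot4^{-j-1}.
\]
As $u_{j+1}$ is a multiple of $4^{-j-1}$, at most eight copies are in stage $j$.
Moreover $1/(t-1)\le u_j\le3\cdot2^{-3j/2}$, so $j=O(\ln t)$. A finished output
must be kept while the number $t$ of completed blocks lies in $[t_J,n]$. In that
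case $1/t\le u_J<1/t+2\cdot4^{-J}$. This leaves at most two outputs for each $J$,
and again $J=O(\ln t)$.

At time $N$, only $O(\ln N)$ classes have started. Each holds $O(\ln N)$ copies of
size $O(d^2|\bK|\ln N)$. \qed

\subsection{Exact convergence rates}

We prove Theorem \ref{thm:exact}. By \eqref{eq:pert}, $\cQ$ is Lipschitz. In finite
dimension, its directional derivative is then Lipschitz and positively
homogeneous, and $\cQ(P+\xi)=Q^*+\cQ'(\xi)+o(\|\xi\|)$. Theorem \ref{thm:as} gives
\begin{equation}\label{eq:exp}
Q_N-Q^*=\cQ'(\hat P-P)+o(\|\hat P-P\|)+o(N^{-1/2})\quad\text{almost surely}.
\end{equation}

Let $S_k(m)=m(\hat P_k^{(m)}-P_k)$, interpolated linearly. These are independent
random walks with bounded steps, and $\hat P_k-P_k=S_k(N_k)/N_k$. By Donsker's
theorem and $N_k/N\to\pi_k$, the vector $\sqrt N(\hat P-P)$ converges in
distribution to $\zeta$. With \eqref{eq:exp}, this proves (i).

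For (ii) we use Strassen's functional law of the iterated logarithm for vector
random walks \cite{Str,Phi}. Almost surely, the paths
$t\mapsto(S_k(Nt))_k/\sqrt{2N\ln\ln N}$ on $[0,1]$ are relatively compact. Their
limit points are exactly the absolutely continuous $f:[0,1]\to\mathbb T$ with
$f(0)=0$ and $\int_0^1\sum_{k,x}\dot f_k(t,x)^2/P_k(x)\,dt\le1$. Hence
$\sqrt{N/(2\ln\ln N)}\,(\hat P-P)$ is bounded, and its limit points are the arrays
$(f_k(\pi_k)/\pi_k)_k$. By Cauchy--Schwarz these form the unit ball of
$\mathbb T$. Now (ii) follows from \eqref{eq:exp}.

For (iii), the selection rule cancels in the likelihood ratio of $P+\xi/\sqrt N$
to $P$. The logarithm of this ratio is
\[
\sum_kN_k\sum_x\hat P_k(x)\ln\Big(1+\frac{\xi_k(x)}{\sqrt NP_k(x)}\Big)
=\big\langle\xi,\sqrt N(\hat P-P)\big\rangle-\frac{\|\xi\|^2}2+o_{\mathbb P}(1).
\]
So the model is locally asymptotically normal. By \eqref{eq:exp}, linearity, and
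Le Cam's third lemma, $\sqrt N(Q_N-\cQ(P+\xi/\sqrt N))$ converges in distribution
to $\cQ'(\zeta)$ under $P+\xi/\sqrt N$, for every $\xi$. This is regularity. The
statement about other regular estimators is then the H\'ajek--Le Cam convolution
theorem \cite[Theorem 3.11.2]{VW}. \qed

\section{Conclusion}

For saddle-point risk measures, a learner with polylogarithmic memory per
state-action pair can reproduce the model-based estimate up to
$\tilde O(N^{-2/3})$. It thereby attains the same first-order error on each
instance, and the exponent is optimal for the class.

The results have limits. We have not optimized $c_0$, and the polynomial $\Lambda$
is large. The gain is therefore one at high accuracy, and we make no claim about
practical sample sizes. The lower bound uses one particular risk measure and
failure probability $1/n$. A better exponent may be possible for CVaR alone, or at
a constant failure probability.

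\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textsc{Proof of Proposition \ref{prop:der}.}
Part (a) is Rademacher's theorem for the Lipschitz map $\cQ$. In case (b), the
graph of $\cQ$ is semialgebraic by the Tarski--Seidenberg theorem. The quotient in
\eqref{eq:der} is then a bounded semialgebraic function of $t$, and so has a limit
as $t\downarrow0$.

For (c), let $v_t=v_{\cQ(P+t\xi)}$. Let $(y_t,z_t)$ and $(y_t',z_t')$ be saddle
points of $(P_k+t\xi_k)g_{v_t,w}$ and $P_kg_{v_t,w}$, respectively. Then
\[
t\,\xi_kg_{v_t,(y_t,z_t')}\le\rho_{P_k+t\xi_k}(v_t)-\rho_{P_k}(v_t)
\le t\,\xi_kg_{v_t,(y_t',z_t)} .
\]
By compactness and uniqueness, both saddle points tend to $w_k^*$. The quotients
in \eqref{eq:der} are bounded. Subtracting the two Bellman equations shows that
each of their limit points solves \eqref{eq:lin}. Since $\rho_k'$ is nonexpansive,
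the right side of \eqref{eq:lin} is a contraction in $U$. So the limit point is
unique. \qed

\bigskip\noindent\textsc{Proof of Theorem \ref{thm:lb}.}
In this proof, $c>0$ and the constants in $O(\cdot)$ are absolute.

\medskip\noindent\textbf{Step 1: The risk measure.}
Take $\cY=[0,2]$, $\cZ=[0,1]$, and
\[
G(x,y,z)=y+u_z((x-y)_+),\qquad
u_z(t)=\Big(2+\frac z2\Big)t-\int_0^z\min\{s,t\}\,ds\quad(t\ge0).
\]
The function $u_z(t)$ is concave in $z$. Its derivative in $t$ is
$2+z/2-(z-t)_+$, which is nondecreasing and lies in $[3/2,5/2]$. For each $z$,
minimizing over $y$ therefore gives an OCE. By the minimax theorem, $\rho_p$ is a
maximum of OCEs. Hence it is a convex risk measure, and Assumption \ref{as:G}
holds. If the smallest value $a$ of a random variable $X$ has probability at least
$3/5$, the slope bounds show that $y=a$ is optimal for every $z$. In that case
\begin{equation}\label{eq:form}
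\rho(X)=a+\max_z\bE\,u_z(X-a).
\end{equation}
Direct calculation gives $\max_zu_z(2)=9/2$ and $|u_z(t)-(2-z/2)t|\le t^2/2$.

\medskip\noindent\textbf{Step 2: The MDPs.}
Put $r=\lceil n^{2/3}\rceil$ and $\beta=1/(qr)$. There are $2q+4$ absorbing
states, with values
\[
0,\quad2,\quad\tfrac12,\quad\tfrac32,\quad\text{and}\quad
\tfrac12+\tfrac l{8q}\quad(1\le l\le2q).
\]
The cost of each is half its value. All other states have cost zero. A
\emph{driver} state moves to value $2$ with probability $2/9$, and otherwise to
value $0$. There are also $q$ \emph{test} states, whose transitions depend on a
matrix $\theta\in\{0,1\}^{q\times q}$. Test $k$ moves
\begin{itemize}
\item to the driver with probability $1/4$;
\item to value $3/2$ with probability $\beta/2$;
\item to value $1/2+(2i-\theta_{ki})/(8q)$ with probability $\beta/(2q)$, for each
$1\le i\le q$;
\item to value $1/2$ otherwise.
\end{itemize}
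We call transitions of the second and third kinds \emph{rare}. For a row
$\vartheta\in\{0,1\}^q$, define
\[
\phi_\vartheta(z)=\frac12u_z(1)
+\frac1{2q}\sum_{i=1}^qu_z\Big(\frac{2i-\vartheta_i}{8q}\Big),\qquad
\Psi_\vartheta(\lambda)=\max_{z\in[0,1]}\{\phi_\vartheta(z)-\lambda z\}.
\]
We claim that for $\vartheta\ne\vartheta'$ there is $\lambda\in[0,1/2]$ with
\begin{equation}\label{eq:sep}
|\Psi_\vartheta(\lambda)-\Psi_{\vartheta'}(\lambda)|\ge2^{-11}q^{-3}.
\end{equation}
Suppose the rows differ at $i$. On the interval $((2i-1)/(8q),2i/(8q))$, the
difference $\phi_\vartheta-\phi_{\vartheta'}$ has constant second derivative
$\pm1/(2q)$. Its absolute value is thus at least
$(2q)^{-1}(8q)^{-2}/16=2^{-11}q^{-3}$ at some $z_0\le1/4$. Exchanging the rows if
necessary, assume that the difference is positive at $z_0$. Take
$\lambda=\phi_{\vartheta'}'(z_0)$. Since $\partial_zu_z(t)=t/2-\min\{z,t\}$, we
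have $1/4-z_0\le\lambda\le1/2$. By concavity, $z_0$ attains the maximum in
$\Psi_{\vartheta'}(\lambda)$. This proves \eqref{eq:sep}.

\medskip\noindent\textbf{Step 3: Prefixes and suffixes.}
Call a realization of the first $n-r$ blocks \emph{typical for $\theta$} if:
\begin{itemize}
\item the driver moves to value $2$ exactly $\lfloor2(n-r)/9\rfloor$ times;
\item each test moves to the driver with frequency within $n^{-1/3}$ of $1/4$;
\item the absolute errors of the frequencies of all rare transitions add up to at
most $8qn^{-5/6}$.
\end{itemize}
The first condition has probability at least $cn^{-1/2}$ by Stirling's formula,
and is independent of the others. The second fails with probability
$O(qn^{-1/3})$ by Chebyshev's inequality. The sum in the third has mean at most
$q\sqrt{(q+1)\beta/(n-r)}\le2qn^{-5/6}$, so the third fails with probability at
most $1/4$. Thus a prefix is typical with probability at least $cn^{-1/2}$.

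For $\lambda\in[0,1/2]$, let $\mathcal E_\lambda$ be the set of realizations of
the last $r$ blocks that contain no rare transition, and in which the driver moves
to value $2$ exactly
\[
\Big\lceil\frac{2n}9+\frac{32}9\beta\lambda n\Big\rceil
-\Big\lfloor\frac{2(n-r)}9\Big\rfloor
\]
times. Each element of $\mathcal E_\lambda$ has the same probability under every
$\theta$. We have $(1-\beta)^{qr}\ge1/4$. Since $\beta n\le\sqrt r$, the required
count is $2r/9+O(\sqrt r)$. Hence
\begin{equation}\label{eq:suf}
\mathbb P(\mathcal E_\lambda)\ge cn^{-1/3}.
\end{equation}

Consider a typical prefix followed by a suffix in $\mathcal E_\lambda$. By
\eqref{eq:form}, the value of the driver in the empirical model lies in
$1/2+8\beta\lambda+[0,9/(4n)]$. Each test moves to the driver with frequency
$1/4+O(n^{-1/3})$, and its rare frequencies have total error $O(qn^{-5/6})$.
Applying \eqref{eq:form} at test $k$ with $a=1/2$, and writing $\theta_k$ for the
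$k$th row, we obtain
\begin{equation}\label{eq:val}
\hat Q_N(k)=\frac14+2\beta\lambda+\frac\beta2\Psi_{\theta_k}(\lambda)
+O(qn^{-5/6}).
\end{equation}

\medskip\noindent\textbf{Step 4: Counting memory states.}
Say that the algorithm \emph{fails} if its error is at least
$2^{-15}q^{-4}n^{-2/3}$. Suppose it fails with probability at most $1/n$ for every
$\theta$. Fix its random bits so that the failure probability, averaged over
$\theta$, is at most $1/n$. At least $2^{q^2-1}$ matrices then have failure
probability at most $2/n$. For each of them, choose a typical prefix after which
the conditional failure probability is $O(n^{-1/2})$.

Two of these prefixes, belonging to matrices $\theta\ne\theta'$, lead to the same
memory state. Choose $k$ with $\theta_k\ne\theta_k'$, and choose $\lambda$ as in
\eqref{eq:sep}. On every suffix in $\mathcal E_\lambda$, the two runs give the
same output. By \eqref{eq:val} and $\beta\ge n^{-2/3}/(2q)$, their targets differ
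by at least
\[
2^{-13}q^{-4}n^{-2/3}-O(qn^{-5/6})\ge2^{-14}q^{-4}n^{-2/3},
\]
where we used $q\le n^{1/40}$ and $n\ge n_0$. So one of the two runs fails on each
such suffix. This gives $\mathbb P(\mathcal E_\lambda)=O(n^{-1/2})$, which
contradicts \eqref{eq:suf} when $n_0$ is large. \qed

\begin{thebibliography}{99}\small
\bibitem{AKY} A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement
learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive
routing. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem{BMT} A. Bahrami, O. Mortensen, and M. S. Talebi. Near-optimal sample
complexity for recursive entropic risk reinforcement learning with a generative
model. arXiv:2610.06931, 2026.
\bibitem{BT} A. Ben-Tal and M. Teboulle. An old-new concept of convex risk
measures: the optimized certainty equivalent. \emph{Math. Finance}, 17, 2007.
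\bibitem{DDJ} D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and
optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.
\bibitem{DKZ} Z. Deng, S. Khan, and S. Zou. Near-optimal sample complexity for
iterated CVaR reinforcement learning with a generative model. \emph{AISTATS}, 2025.
\bibitem{DPR} D. Dentcheva, S. Penev, and A. Ruszczy\'nski. Statistical estimation
of composite risk functionals and risk optimization problems. arXiv:1504.02658,
2015.
\bibitem{DR} J. Duchi and F. Ruan. Asymptotic optimality in stochastic
optimization. \emph{Ann. Statist.}, 49, 2021.
\bibitem{FGKS} R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the
empirical risk minimizer in a single pass. \emph{COLT}, 2015.
\bibitem{GM} S. Guha and A. McGregor. Stream order and order statistics: quantile
estimation in random-order streams. \emph{SIAM J. Comput.}, 38, 2009.
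\bibitem{HAK} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for
online convex optimization. \emph{Mach. Learn.}, 69, 2007.
\bibitem{HH} W. Huang and W. B. Haskell. Stochastic approximation for risk-aware
Markov decision processes. arXiv:1805.04238, 2018.
\bibitem{JL} Y. Jiao and G. Li. Provably efficient Q-learning for robust
reinforcement learning. arXiv:2610.35656, 2026.
\bibitem{KXWJ} K. Khamaru, E. Xia, M. J. Wainwright, and M. I. Jordan.
Instance-optimality in optimal value estimation: adaptivity via variance-reduced
Q-learning. arXiv:2106.14352, 2021.
\bibitem{KGE} W. M. Koolen, P. Gr\"unwald, and T. van Erven. Combining adversarial
guarantees and stochastic fast rates in online learning. \emph{NeurIPS}, 2016.
\bibitem{LYLZJ} X. Li, W. Yang, J. Liang, Z. Zhang, and M. I. Jordan. A statistical
analysis of Polyak--Ruppert averaged Q-learning. \emph{AISTATS}, 2023.
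\bibitem{MT} O. Mortensen and M. S. Talebi. On the sample complexity of discounted
reinforcement learning with optimized certainty equivalents. arXiv:2605.21763,
2026.
\bibitem{Phi} W. Philipp. Almost sure invariance principles for sums of $B$-valued
random variables. In \emph{Probability in Banach Spaces II}, Springer, 1979.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Optimization of conditional
value-at-risk. \emph{J. Risk}, 2, 2000.
\bibitem{Rus} A. Ruszczy\'nski. Risk-averse dynamic programming for Markov decision
processes. \emph{Math. Program.}, 125, 2010.
\bibitem{SDR} A. Shapiro, D. Dentcheva, and A. Ruszczy\'nski. \emph{Lectures on
Stochastic Programming}. SIAM, 2009.
\bibitem{SWWY} A. Sidford, M. Wang, X. Wu, and Y. Ye. Variance reduced value
iteration and faster algorithms for solving Markov decision processes.
\emph{SODA}, 2018.
\bibitem{Str} V. Strassen. An invariance principle for the law of the iterated
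logarithm. \emph{Z. Wahrsch. Verw. Gebiete}, 3, 1964.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.
\bibitem{Wai} M. J. Wainwright. Variance-reduced Q-learning is minimax optimal.
arXiv:1906.04697, 2019.
\bibitem{WSBZ} S. Wang, N. Si, J. Blanchet, and Z. Zhou. Sample complexity of
variance-reduced distributionally robust Q-learning. \emph{J. Mach. Learn. Res.},
25, 2024.
\bibitem{WZ} S. Wang and Z. Zhang. Central limit theorem for two-time-scale
approximate distributionally robust RL. arXiv:2605.08417, 2026.
\bibitem{YZZ} W. Yang, L. Zhang, and Z. Zhang. Toward theoretical understandings of
robust Markov decision processes: sample complexity and asymptotics.
\emph{Ann. Statist.}, 50, 2022.
\end{thebibliography}
\end{document}
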